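# Exact Exponents of Uniform Stability and Generalization in Gradient-Based Bilevel Algorithms for Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based hyperparameter optimization (HO) computes hypergradients by unrolled differentiation (UD) or from the implicit function theorem (IFT). For nonconvex inner losses, the known upper and lower stability bounds differ by a power of the number $T$ of outer steps. For IFT, the coefficients in their exponents also differ by a factor $K$, the number of inner steps. We determine the worst-case exponents of both algorithms exactly, in terms of the derivative bounds of the two losses. For small perturbations we obtain an identity for uniform argument stability, valid for every step-size schedule. For step sizes $c/t$, we determine argument stability, uniform stability and the generalization error up to logarithmic factors. The extra factor $K$ for IFT is necessary, and it becomes $\Theta(\sqrt K)$ when the training loss has a bounded fourth derivative. The lower bounds come from a monkey saddle in the inner loss, which sustains the largest possible expansion throughout the outer optimization.

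## 1 Introduction

The quality of a trained model depends on hyperparameters that are chosen on a validation set. When there are many of them, a common approach is bilevel gradient descent: an inner loop trains the model for $K$ steps, and an outer loop updates the hyperparameters $T$ times. The outer gradient is obtained by *unrolled differentiation* (UD) [4] or by a Neumann-series approximation of the *implicit function theorem* (IFT) [5].

Both methods reuse the $m$ validation examples and can overfit them. Bao et al. [2] bounded this effect through uniform stability, and Wang et al. [1] gave the first lower bounds. Let $\rho=(1+\eta\beta)^K$, where $\eta$ is the inner step size and $\beta$ is the smoothness of the training loss. For a quadratic example and outer step sizes $c/t$, Theorems 5.5 and C.6 of [1] state that

$$
\frac{T^{\ln(1+(1-1/m)c\gamma')}}{m}\lesssim\epsilon_{\rm arg}\lesssim\frac{T^{(1-1/m)c\gamma}}{m}.\tag{1}
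$$

Here $\gamma=\gamma'\asymp\rho^2$ for UD, while $\gamma'\gtrsim\rho^2$ and $\gamma\lesssim K\rho^2$ for IFT.

Several questions remain. The two sides of (1) differ by a power of $T$, and even a constant factor in $\gamma$ changes that power. A quadratic training loss has no third derivative, so it makes UD and IFT identical and cannot explain the factor $K$. The example also has unbounded gradients, whereas the upper-bound analysis assumes Lipschitz losses. Finally, [1] leaves generalization lower bounds open.

We address these questions for bounded, Lipschitz and smooth validation losses. Let $G$ and $H$ bound the first two derivatives of the validation loss, let $\tau$ bound the third derivative of the training loss, and put $q=1+\eta\beta$. The worst case is governed by

$$
\gamma_{\rm UD}=H\rho^2+\frac{G\tau}{\beta q}\,\rho(\rho-1),\qquad
\gamma_{\rm IFT}=H\rho^2+\frac{G\tau\eta}{q}\,K\rho^2.\tag{2}
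$$

Write $a=c\gamma_{\rm UD}$ or $a=c\gamma_{\rm IFT}$, according to the algorithm. Our contributions, compared with earlier results in Table 1, are the following.

1. We compute the worst-case argument stability per unit of perturbation exactly, for all $T$, $K$, $m$ and step sizes. For step sizes $c/t$ it has order $T^a/m$ (Theorem 5.5).
2. We treat perturbations of every size. For unrestricted ones, both stability measures and the generalization error equal $\min\{1,T^{a/(1+a)}/m\}$ up to logarithmic factors (Theorem 5.6).
3. With four or more bounded derivatives, the factor $K$ for IFT becomes $\Theta(\sqrt K)$ (Theorem 5.7). Even then, IFT can overfit at step sizes and horizons for which UD always generalizes (Corollary 5.8).

## 2 Related work

**Algorithmic stability and SGD.** Uniform stability goes back to [6]. Hardt et al. [3] introduced the divergence recursion for SGD and its truncation for bounded losses, and our outer-level upper bounds follow their argument. The nonconvex lower bounds of [7] for stability and of [8] for generalization use losses that are not globally Lipschitz. The smaller nonconvex upper bound stated in [7] is incompatible with Theorem 5.6; a gap in its proof was already noted in [1, Appendix E.3].

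**Stability of bilevel algorithms.** Upper bounds following [2] cover implicit differentiation with a strongly convex inner loss [12], one- and two-timescale methods [13], repeated data splits [14] and bilevel minimax problems [15]. The closest work is [1]. We borrow its plan of isolating an outer-level expansion property and then realizing it through the inner problem. Upper estimates similar to $\gamma_{\rm UD}$ appear in [2] and, for meta-learning, in [16]. Our contribution is to show that the constants (2) are attained along entire trajectories.

**Tools for lower bounds.** Using exponentially many dimensions and storing the sample in the iterate are ideas from stochastic convex optimization [9, 10]. We store it with the tensor-product feature map of [11]. The $\sqrt K$ upper bound uses Glaeser's inequality [18], whose matrix form is familiar from degenerate elliptic equations [19].

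## 3 Problem formulation

### 3.1 Notation

Vectors carry the Euclidean norm, and matrices and higher derivatives carry the operator norm. For a hyperparameter $\lambda$ and a parameter $\theta$, write $\xi=(\lambda,\theta)$ and $\|\xi\|_+=\|\lambda\|+\|\theta\|$.

Unless stated otherwise, constants in $O$, $\lesssim$ and $\asymp$ may depend on $\eta$, $K$, $c$ and the constants of the problem class. They never depend on $T$, $m$, the dimensions, or the parameters $\sigma$ and $r$ introduced below.

### 3.2 Bilevel algorithms and the problem class

We study Algorithm 1 of [1]. Given $\lambda$, the inner loop starts from a fixed $\theta_0$ and runs
$$\theta_{k+1}=\theta_k-\eta\nabla_\theta\ell^{\rm tr}(\lambda,\theta_k;z^{\rm tr}_{j_k}),\qquad 0\le k<K,$$
on randomly sampled training examples. The compound validation loss is $\mathcal L(\lambda;z)=\ell^{\rm val}(\lambda,\theta_K;z)$. Both algorithms use a hypergradient of the form

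$$
g(\lambda;z)=\nabla_\lambda\ell^{\rm val}(\lambda,\theta_K;z)+J_K^\top\nabla_\theta\ell^{\rm val}(\lambda,\theta_K;z),\qquad
J_0=0,\quad J_{k+1}=(I-\eta A_k)J_k-\eta D_k.\tag{3}
$$

The matrices $A_k=\nabla^2_{\theta\theta}\ell^{\rm tr}$ and $D_k=\partial_\lambda\nabla_\theta\ell^{\rm tr}$ are evaluated at $(\lambda,\theta_{\iota(k)})$.

- **UD** takes $\iota(k)=k$ and the example $z_{j_k}^{\rm tr}$.
- **IFT** takes $\iota(k)=K$ and one training example or batch for all $k$. This gives the $K$-term Neumann series.

The outer update is $\lambda_t=\lambda_{t-1}-\alpha_tg(\lambda_{t-1};z^{\rm val}_{i_t})$, with independent uniform indices $i_t\in[m]$.

**Definition 3.1** (Problem class). Fix positive $B,G,H,\beta,\tau$ with $B>G^2/H$. The class $\mathcal P$ consists of all problems, in any finite dimensions, such that for every example:

1. $\ell^{\rm val}\in C^2$ and $|\ell^{\rm val}|\le B$. Each of $\nabla_\lambda\ell^{\rm val}$ and $\nabla_\theta\ell^{\rm val}$ has norm at most $G$ and is $H$-Lipschitz for $\|\cdot\|_+$.
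2. $\ell^{\rm tr}\in C^3$. Each of $\nabla^2_{\theta\theta}\ell^{\rm tr}$ and $\partial_\lambda\nabla_\theta\ell^{\rm tr}$ has norm at most $\beta$ and is $\tau$-Lipschitz for $\|\cdot\|_+$.

For $p\ge4$ and fixed $Q>0$, the subclass $\mathcal P_p$ also requires $\ell^{\rm tr}\in C^p$, with derivatives of orders $4,\dots,p$ bounded by $Q$.

A condition like $B>G^2/H$ is needed for $G$ to be attainable, since Landau's inequality bounds the gradients by $\sqrt{2BH}$.

### 3.3 Stability and generalization measures

Two validation sets are *$\sigma$-twins* if they differ in one example, and exchanging that example changes each of $\nabla_\lambda\ell^{\rm val}$ and $\nabla_\theta\ell^{\rm val}$ by at most $\sigma$ everywhere. Running the algorithm on both sets with shared randomness gives $\lambda_T$ and $\tilde\lambda_T$. Define

$$
\epsilon_{\rm arg}(\sigma)=\sup\mathbb E\|\lambda_T-\tilde\lambda_T\|,\qquad
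\epsilon_{\rm stab}(\sigma)=\sup\mathbb E|\mathcal L(\lambda_T;z)-\mathcal L(\tilde\lambda_T;z)|.
$$

The suprema range over the class, training sets, $\sigma$-twins and test examples $z$. The value $\sigma=2G$ imposes no restriction and gives the worst case of the notions in [1]. Also define

$$
\epsilon_{\rm gen}=\sup\mathbb E\Big[\mathbb E_{z\sim\mathcal D}\mathcal L(\lambda_T;z)-\frac1m\sum_{i=1}^m\mathcal L(\lambda_T;z_i^{\rm val})\Big],
$$

where the validation set is drawn from $\mathcal D^m$ and the supremum includes $\mathcal D$. By [2, Theorem 1], $\epsilon_{\rm gen}\le\epsilon_{\rm stab}(2G)$.

## 4 Expansion properties of hypergradients

### 4.1 The largest possible expansion

For $\beta',\tau'\ge0$, put $q'=1+\eta\beta'$ and

$$
\gamma(\beta',\tau')=Hq'^{\,2K}+G\tau'\eta\,q'^{\,K-1}\sum_{k=0}^{K-1}q'^{\,\iota(k)}.
$$

Then $\gamma(\beta,\tau)$ is $\gamma_{\rm UD}$ or $\gamma_{\rm IFT}$, according to the choice of $\iota$.

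**Lemma 4.1** (Lipschitz properties, proof in Appendix B.1). *Fix a problem in $\mathcal P$ and the inner samples. Then $\mathcal L(\cdot;z)$ is $G\rho$-Lipschitz, $\|g\|\le G\rho$, and $g(\cdot;z)$ is $\gamma(\beta,\tau)$-Lipschitz. The hypergradients of the two differing examples of $\sigma$-twins differ by at most $\sigma\rho$.*

### 4.2 Sustained expansion

A large Lipschitz constant causes instability only if the iterates stay where it is attained. The next definition captures this. Throughout, $s=1/42$.

**Definition 4.2** (Amplifier). An *amplifier of rate $\gamma>0$* is a family of problems in the class, indexed by $d\ge1$ and $r\in(0,r_0]$, with $\lambda\in\mathbb R^d$ and data-independent losses, such that:

1. The validation loss satisfies Definition 3.1 with $B-r$, $G-r$ and $H-r$.
2. For $\|\lambda\|\le r$, we have $-g(\lambda)=f(\|\lambda\|)\lambda$, where $f(u)=\gamma+O\big(r+(u/r)^s\big)$.

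The first condition leaves room for a small data-dependent term. The error in the second accumulates only to a constant factor.

**Lemma 4.3** (Growth along a trajectory, proof in Appendix B.2). *Take an amplifier of rate $\gamma$, and let $\alpha_t=c/t$, $a=c\gamma$ and $T\ge3$. There are constants $r_1,c_1\in(0,1)$ such that, for $r=r_1/\ln T$, we have $\gamma/2\le f\le2\gamma$ on $[0,c_1r]$. Moreover, let $1\le j<t\le T$, and let $u_j,\dots,u_{t-1}\in[0,c_1r]$ satisfy $u_k\ge(1+\alpha_kf(u_{k-1}))u_{k-1}$ for $j<k<t$. Then*
$$\prod_{k=j+1}^t\big(1+\alpha_kf(u_{k-1})\big)\asymp(t/j)^a.$$

## 5 Exact exponents of stability and generalization in HO

We first convert expansion into bounds at the outer level. We then build an inner problem that amplifies at the full rate (2).

### 5.1 Bounds given outer-level expansion

For $a=c\gamma$, define

$$
R(\sigma)=\min\Big\{1,\ \frac{\sigma T^a}{m},\ \frac{(\sigma T^a)^{1/(1+a)}}{m}\Big\}.
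$$

In particular, $R(2G)\asymp\min\{1,T^{a/(1+a)}/m\}$.

**Theorem 5.1** (Bounds given outer-level expansion, proof in Appendices B.3 and B.4). *Consider $\mathcal P$ or $\mathcal P_p$, with $\alpha_t=c/t$, $T\ge3$, $m\ge2$ and $0<\sigma\le2G$.*

*(i) If every hypergradient in the class is $\gamma$-Lipschitz, then $\epsilon_{\rm stab}(\sigma)\lesssim R(\sigma)$ and $\epsilon_{\rm arg}(\sigma)\lesssim\min\{R(\sigma)\ln T,\ \sigma T^a/m\}$.*

*(ii) If the class contains an amplifier of rate $\gamma$, then both stability measures are $\gtrsim R(\sigma)/\ln T$. When $\sigma T^a\le1/\ln T$, both are $\gtrsim\sigma T^a/m$.*

*(iii) Under the hypothesis of (ii), $\epsilon_{\rm gen}\gtrsim R(2G)/\ln^{30}T$ for all $T$ above a constant.*

### 5.2 Amplification given inner-level curvature

Attaining the term $G\tau$ in (2) requires a validation gradient of full size $G$. Such a gradient would normally push $\lambda$ out of the region of maximal expansion. We therefore point it along an extra parameter coordinate $y$, on which $\lambda$ has no first-order effect at the origin.

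Let $\theta\in\mathbb R^{d+1}$, $\theta_0=0$ and $v=(x,y)=\theta+(\lambda,0)$, with $x\in\mathbb R^d$. Take $\ell^{\rm tr}=\Phi(v)$ and $\ell^{\rm val}=h(v)$, where

$$
h(x,y)=(1-C_1r)\Big[Hr^2e^{-\|x\|^2/(2r^2)}-\frac{G^2}{H}\sin\frac{Hy}{G}\Big],\qquad C_1=\max\Big\{\frac1H,\frac{1+H}{G}\Big\}.
$$

The training loss couples $x$ and $y$ through the monkey saddle
$$P(x,y)=\tfrac12\|x\|^2y-\tfrac16y^3.$$

**Proposition 5.2** (Amplification by the inner problem, proof in Appendix B.5). *Let $\Phi=\Phi_{d,r}\in C^3$ be invariant under orthogonal maps of $x$, with $\nabla\Phi(0)=0$, $\|\nabla^2\Phi\|\le\beta$ and $\|\nabla^3\Phi\|\le\tau$. Suppose that for constants $\beta',\tau'\ge0$ and a scalar $\bar\beta=\beta'+O(r)$,*

$$
\nabla^2\Phi(v)=-\bar\beta I-\tau'\nabla^2P(v)+O\big(\|v\|(\|v\|/r)^s\big)\qquad\text{for }\|v\|\le\rho r.\tag{4}
$$

*Then $(\Phi,h)$ is an amplifier of rate $\gamma(\beta',\tau')$, for UD and for IFT.*

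### 5.3 An extremal example

The cubic $P$ must be cut off to keep the Hessian bounded. A cutoff that enlarged its third derivative by a constant factor would lose a power of $T$. A slowly decaying cutoff avoids this loss.

**Lemma 5.3** (Lossless cutoff, proof in Appendix B.6). *The function $\psi(v)=P(v)e^{-\|v\|^s}$ is $C^3$. For an absolute constant $C_0$,*
$$\|\nabla^3\psi\|\le1,\qquad\|\nabla^2\psi\|\le C_0,\qquad\|\nabla^2\psi(v)-\nabla^2P(v)\|\le2\|v\|^{1+s}.$$

**Example 5.4.** Use the validation loss $h$ and, for $r\le\beta/(C_0\tau)$, the training loss
$$\Phi(v)=-\tfrac12(\beta-C_0\tau r)\|v\|^2-\tau r^3\psi(v/r).$$

By Lemma 5.3, this satisfies Proposition 5.2 with $\beta'=\beta$ and $\tau'=\tau$. It is therefore an amplifier of rate $\gamma_{\rm UD}$ for UD and $\gamma_{\rm IFT}$ for IFT.

The example also explains the factor $K$. A perturbation grows like $q^k$ along the inner loop. UD evaluates its $k$-th Hessian where the perturbation has size $q^k$, while IFT evaluates all $K$ Hessians where it has size $q^K$.

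### 5.4 Exact bounds for UD-based and IFT-based algorithms

In this subsection the class is $\mathcal P$, and $\gamma$ is $\gamma_{\rm UD}$ or $\gamma_{\rm IFT}$, according to the algorithm.

**Theorem 5.5** (Exact argument stability, proof in Appendix B.7). *For all $T,K,m\ge1$ and all positive step sizes $\alpha_t$,*

$$
\sup_{0<\sigma\le2G}\frac{\epsilon_{\rm arg}(\sigma)}{\sigma}
=\lim_{\sigma\downarrow0}\frac{\epsilon_{\rm arg}(\sigma)}{\sigma}
=\frac{\rho}{m\gamma}\Big[\prod_{t=1}^T(1+\alpha_t\gamma)-1\Big].
$$

For $\alpha_t=c/t$, the product is asymptotic to $T^{c\gamma}/\Gamma(1+c\gamma)$. Larger perturbations saturate before time $T$, and the next theorem covers them as well.

**Theorem 5.6** (Exact exponents, proof in Appendix B.7). *Let $\alpha_t=c/t$, $a=c\gamma$, $T\ge3$, $m\ge2$ and $0<\sigma\le2G$. Then*

$$
\frac{R(\sigma)}{\ln T}\lesssim\epsilon_{\rm stab}(\sigma)\lesssim R(\sigma),\qquad
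\frac{R(\sigma)}{\ln T}\lesssim\epsilon_{\rm arg}(\sigma)\lesssim R(\sigma)\ln T.
$$

*If $\sigma T^a\le1/\ln T$, both measures are $\asymp\sigma T^a/m$. For all $T$ above a constant,*

$$
\frac1{\ln^{30}T}\min\Big\{1,\frac{T^{a/(1+a)}}m\Big\}\lesssim\epsilon_{\rm gen}\lesssim\min\Big\{1,\frac{T^{a/(1+a)}}m\Big\}.
$$

*Remark* (The quadratic example of [1]). In that example, all compound losses share one Hessian, with eigenvalue $-\gamma'$ along a unit vector $v_1$. The two differing hypergradients differ by $2L'v_1$, in the notation of [1]. Hence the distance obeys $\delta_t=(1+\alpha_t\gamma')\delta_{t-1}+2\alpha_tL'I_t$ exactly, where $I_t$ indicates that the differing example is drawn. This gives
$$\mathbb E\delta_T=\frac{2L'}{m\gamma'}\Big[\prod_{t\le T}(1+c\gamma'/t)-1\Big]\asymp\frac{T^{c\gamma'}}m.$$
For fixed $m$, this eventually exceeds even the right side of (1). The reason is that the trajectories leave every bounded set, so the Lipschitz assumption behind that bound fails. All our lower bounds hold within the class for which the upper bounds are proved.

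### 5.5 Smoother training losses

Example 5.4 has a large third derivative where its Hessian is almost $-\beta I$. A bound on the fourth derivative limits this, but it does not remove the disadvantage of IFT.

**Theorem 5.7** (Exponents under higher smoothness, proof in Appendix C). *Fix $p\ge4$. On $\mathcal P_p$, the lower bounds of Theorem 5.6 hold with a rate $\gamma^-$ and the upper bounds with a rate $\gamma^+$, where*
$$\gamma^\pm=\Theta(\rho^2)\ \text{ for UD},\qquad\gamma^\pm=\Theta(\sqrt K\rho^2)\ \text{ for IFT}.$$
*The constants in $\Theta$ are independent of $K$ and $c$.*

**Corollary 5.8** (Separation of UD and IFT, proof in Appendix C). *For every $\varepsilon>0$ and $p\ge4$, there are $K$ and $c$ with the following property. For $T=\lceil m^{1+\varepsilon}\rceil$ and large $m$, UD has $\epsilon_{\rm gen}\lesssim m^{-1+\varepsilon}$ on $\mathcal P$, while IFT has $\epsilon_{\rm gen}\gtrsim\ln^{-30}m$ already on $\mathcal P_p$.*

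## 6 Conclusion and discussion

The coefficients (2) determine the worst-case stability exponents of UD and IFT. They also determine the generalization exponents, so no other proof technique can improve the power of $T$ on this class. The cost of reusing the final Hessian in IFT is a factor of order $K$ in the expansion rate, or $\sqrt K$ for smoother training losses.

**Limitations.** Theorem 5.6 leaves logarithmic gaps, and Theorem 5.7 determines its rates only up to constant factors. The hard instances depend on $T$ and $m$, and the generalization instance has dimension exponential in $m$. Warm starts and nonsmooth losses are not covered.

## References

[1] R. Wang, C. Zheng, G. Wu, X. Min, X. Zhang, J. Zhou, C. Li. Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization. NeurIPS, 2024.

[2] F. Bao, G. Wu, C. Li, J. Zhu, B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. NeurIPS, 2021.

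[3] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[4] L. Franceschi, M. Donini, P. Frasconi, M. Pontil. Forward and reverse gradient-based hyperparameter optimization. ICML, 2017.

[5] J. Lorraine, P. Vicol, D. Duvenaud. Optimizing millions of hyperparameters by implicit differentiation. AISTATS, 2020.

[6] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[7] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274.

[8] K. Nikolakakis, A. Karbasi, D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247.

[9] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[10] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.

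[11] E. M. Stoudenmire, D. J. Schwab. Supervised learning with quantum-inspired tensor networks. arXiv:1605.05775.

[12] C. Chen, L. Shen, Z. Xu, W. Liu, Z.-Q. Luo, P. Zhao. Exploring the generalization capabilities of AID-based bi-level optimization. arXiv:2411.16081.

[13] X. Zhang, H. Chen, B. Gu, T. Gong, F. Zheng. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. IJCAI, 2024.

[14] Y. Zhou, J. Shu, J. Liu, D. Meng. Understanding the generalization of bilevel programming in hyperparameter optimization: A tale of bias-variance decomposition. arXiv:2602.17947.

[15] X. Zhang, P. Yuan. On the stability and generalization of first-order bilevel minimax optimization. arXiv:2604.20115.

[16] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. arXiv:2002.07836.

[17] S. Banach. Über homogene Polynome in $(L^2)$. Studia Mathematica 7, 1938.

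[18] G. Glaeser. Racine carrée d'une fonction différentiable. Annales de l'Institut Fourier 13, 1963.

[19] R. S. Phillips, L. Sarason. Elliptic-parabolic equations of the second order. Journal of Mathematics and Mechanics 17, 1968.

## A Overview of main results

Table 1: Comparison for $\alpha_t=c/t$, with $a=c\gamma$. A tilde hides powers of $\ln T$.

| Quantity | Earlier results [1, 2] | This paper |
|---|---|---|
| Argument stability before saturation | Exponents as in (1) | Exact formula, of order $\sigma T^a/m$ |
| Uniform stability for bounded losses | $O(T^{a/(1+a)}/m)$ | $\tilde\Theta(\min\{1,T^{a/(1+a)}/m\})$ |
| Generalization error | Upper bound only | $\tilde\Theta(\min\{1,T^{a/(1+a)}/m\})$ |
| Worst-case $\gamma$ for UD | Order $\rho^2$ | Exactly $\gamma_{\rm UD}$ |
| Worst-case $\gamma$ for IFT | Order between $\rho^2$ and $K\rho^2$ | Exactly $\gamma_{\rm IFT}$; order $\sqrt K\rho^2$ on $\mathcal P_p$ |

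## B Proofs of main results

### B.1 Proof of Lemma 4.1

Let $\Delta$ denote the difference between the computations at two hyperparameters a distance $\delta$ apart, and let $\xi_k=(\lambda,\theta_k)$. Since $\|\Delta\theta_{k+1}\|\le\|\Delta\theta_k\|+\eta\beta\|\Delta\xi_k\|_+$, we have $\|\Delta\xi_k\|_+\le q^k\delta$. Hence $\mathcal L$ is $G\rho$-Lipschitz.

By (3), $1+\|J_{k+1}\|\le q(1+\|J_k\|)$, so $1+\|J_k\|\le q^k$. This gives the bounds $G\rho$ and $\sigma\rho$. Subtracting the two recursions for $J$ gives
$$\|\Delta J_{k+1}\|\le q\|\Delta J_k\|+\eta\tau q^{\iota(k)}\delta\cdot q^k.$$
Thus $\|\Delta J_K\|\le\eta\tau q^{K-1}\delta\sum_{k<K}q^{\iota(k)}$, and

$$
\|\Delta g\|\le H\rho^2\delta+G\|\Delta J_K\|\le\gamma(\beta,\tau)\,\delta.\tag{5}
$$

This proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Choose $r_1\le r_0$ and $c_1$ small enough that $|f-\gamma|\le\gamma/2$ on $[0,c_1r]$. For $j<k<t$, since $\alpha_k\le c$,
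$$u_k^s-u_{k-1}^s\ge\big((1+\alpha_k\gamma/2)^s-1\big)u_{k-1}^s\gtrsim\alpha_ku_{k-1}^s.$$
Telescoping, and bounding the term $k=t$ by $c$, gives $\sum_{k=j+1}^t\alpha_k(u_{k-1}/r)^s\lesssim1$. Also $r\sum_{k\le T}\alpha_k\lesssim1$. Therefore

$$
\sum_{k=j+1}^t\Big|\ln\frac{1+\alpha_kf(u_{k-1})}{1+\alpha_k\gamma}\Big|\le\sum_{k=j+1}^t\alpha_k|f(u_{k-1})-\gamma|\lesssim1.
$$

Finally, $\prod_{k=j+1}^t(1+a/k)\asymp(t/j)^a$, because $\ln(1+a/k)=a/k+O(k^{-2})$. ∎

### B.3 Proof of Theorem 5.1(i) and (ii)

Let $I_t$ indicate that the differing example is drawn at step $t$. These are independent Bernoulli variables with mean $1/m$.

**Upper bounds.** By the hypothesis and Lemma 4.1, $\delta_t=\|\lambda_t-\tilde\lambda_t\|$ satisfies $\delta_t\le(1+\alpha_t\gamma)\delta_{t-1}+\alpha_t\sigma\rho I_t$. For any step sizes, it follows that

$$
\delta_T\le\sigma\rho\sum_{t=1}^TI_t\omega_t,\qquad\omega_t=\alpha_t\prod_{k=t+1}^T(1+\alpha_k\gamma).\tag{6}
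$$

For $\alpha_t=c/t$ we have $\omega_t\le cT^at^{-1-a}$, so $\mathbb E\delta_T\lesssim\sigma T^a/m$.

The function $\min\{1,\cdot\}$ is subadditive. Splitting the sum at $t=X^{1/(1+a)}$ shows that $\sum_{t\ge1}\min\{1,Xt^{-1-a}\}\lesssim\min\{X,X^{1/(1+a)}\}$ for $X>0$. Hence
$$\mathbb E\min\{1,\delta_T\}\le\min\Big\{1,\frac1m\sum_t\min\{1,\sigma\rho\omega_t\}\Big\}\lesssim R(\sigma).$$
The loss difference is at most $\min\{2B,G\rho\delta_T\}$, which bounds $\epsilon_{\rm stab}$. Also $\delta_T\le2G\rho\sum_t\alpha_t\lesssim\ln T$, so $\delta_T\lesssim\min\{1,\delta_T\}\ln T$. This proves (i).

**Lower bounds.** Take the amplifier with $d=1$, $r=r_1/\ln T$ and $\lambda_0=0$. In the first validation set, every example has the amplifier's loss. In the second, one example has this loss minus $b\sin\lambda$, where $0<b\le\min\{\sigma,r\}$. The test example has loss $\min\{B,G,H\}\sin\lambda$. This problem belongs to the class, and the sets are $\sigma$-twins.

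The first run stays at zero. The second, $u_t=\tilde\lambda_t$, satisfies
$$u_t=(1+\alpha_tf(u_{t-1}))u_{t-1}+\alpha_tbI_t\cos u_{t-1}$$
whenever $u_{t-1}\in[0,r]$. If $u_0,\dots,u_{t-1}\in[0,c_1r]$, unrolling and Lemma 4.3 give $u_t\asymp bt^a\sum_{j\le t}I_jj^{-1-a}$. By induction, there is a constant $c_2>0$ such that

$$
W:=bT^a\sum_{j\le T}I_jj^{-1-a}\le c_2r\quad\Longrightarrow\quad u_T\asymp W\ \text{ and }\ u_T\le c_1r.\tag{7}
$$

In that case the test losses also differ by $\asymp W$.

Fix an integer $1\le t_0\le\min\{m,T\}$. With probability at least $t_0/(2em)$, exactly one $j\le t_0$ has $I_j=1$, and that $j$ is at least $t_0/2$. Independently, $\sum_{j>t_0}I_jj^{-1-a}$ has mean at most $t_0^{-a}/(am)\le t_0^{-1-a}/a$. By Markov's inequality, it is at most $2t_0^{-1-a}/a$ with probability at least $1/2$. Thus

$$
W\asymp bT^at_0^{-1-a}\quad\text{with probability}\gtrsim t_0/m.\tag{8}
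$$

Put $X=\min\{\sigma,1\}T^a\asymp\sigma T^a$, and choose
$$t_0=\min\{m,\lceil X^{1/(1+a)}\rceil\},\qquad b=c_3rT^{-a}\min\{X,t_0^{1+a}\}.$$
For a small constant $c_3$, these choices are admissible and (7) applies on the event (8). Both stability measures are therefore
$$\gtrsim r\,\frac{t_0}m\min\{Xt_0^{-1-a},1\}\gtrsim rR(\sigma).$$
The last step uses $t_0=1$ when $X\le1$, and $t_0\le2X^{1/(1+a)}$ otherwise.

If $\sigma T^a\le1/\ln T$, take instead $t_0=1$ and $b=c_3r_1\sigma$. Then $bT^a\le c_3r$, and (7) and (8) give the lower bound $\gtrsim\sigma T^a/m$. ∎

### B.4 Proof of Theorem 5.1(iii)

The construction records the examples drawn in an early window, encodes the record as a direction, and lets the amplifier enlarge that direction. Throughout, $T$ exceeds a sufficiently large constant.

**Construction.** Let $\mathcal D$ be uniform on $[2m]$, and identify $\mathbb R^d$ with $(\mathbb R^2)^{\otimes2m}$. For $\zeta\in\mathbb R^{2m}$, define
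$$\phi(\zeta)=\bigotimes_{z=1}^{2m}(\cos\zeta_z,\sin\zeta_z).$$
The vectors $\phi$, $\partial_i\phi$ and $\partial_i\partial_j\phi$ with $i<j$ are orthonormal, and $\partial_i^2\phi=-\phi$. So the first and second derivatives of $\phi$ along a unit vector have norms at most $1$ and $\sqrt3$.

Let $\Pi_z$ be the coordinate projection that keeps the second basis vector in the $z$-th tensor factor. Then $\|\Pi_z\phi(\zeta)\|^2=\sin^2\zeta_z$. Set

$$
r=\frac{r_1}{\ln T},\quad\mu=\frac1{\ln^2T},\quad t_0=\min\{m,\lceil T^{a/(1+a)}\rceil\},\quad\nu=\frac{t_0^{1+a}}{T^a}\lesssim1,\quad\delta=\frac{c\mu^3}{t_0}.
$$

Fix smooth gates $\chi_1,\chi_2,\chi_3:\mathbb R\to[0,1]$ as follows:

- $\chi_1=1$ on $[-2,2]$ and $\chi_1=0$ outside $(-3,3)$.
- $\chi_2=\chi_1(\cdot-7)$.
- $\chi_3=0$ on $(-\infty,11]$ and $\chi_3=1$ on $[12,\infty)$.

Enlarge the hyperparameter to $(\lambda,\zeta,w)\in\mathbb R^d\times\mathbb R^{2m}\times\mathbb R$, initialized at zero. Keep the amplifier's training loss. From its validation loss, subtract

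$$
V=\mu\sin w+\mu^3\Big[\chi_1(\pi)\sin\zeta_z+\nu\chi_2(\pi)\,\frac{\delta^2\langle\lambda,\phi(\zeta/\delta)\rangle}{\sqrt{\delta^2+\|\lambda\|^2}}+\chi_3(\pi)\big(1-e^{-\|\Pi_z\lambda\|^2/2}\big)\Big],
$$

where $\pi=w/(c\mu)-\ln t_0$.

The fraction equals $\delta^2S(\lambda/\delta,\zeta/\delta)$ for $S(x,\zeta)=\langle x,\phi(\zeta)\rangle/\sqrt{1+\|x\|^2}$. The function $S$ and its first two derivatives are bounded by an absolute constant. Each derivative of a gate costs a factor $O(1/\mu)$. Hence $V$ and its first two derivatives are $O(\mu)$, which is at most $r$, and the problem belongs to the class.

Since $V$ does not involve $\theta$, step $t$ adds $\alpha_t[(-g(\lambda),0,0)+\nabla V]$ to the hyperparameter, where $g$ is the amplifier's hypergradient.

**The clock.** We have $\partial_wV=\mu\cos w+O(\mu^2)$. Thus $|w_t|\lesssim\mu\ln T$, so $\cos w_t=1-O(\mu)$ and $w_t-w_{t-1}=\mu\alpha_t(1+O(\mu))$. Let $\pi_t$ be the value of $\pi$ at $w_{t-1}$. It is increasing in $t$ and equals $\sum_{j<t}1/j-\ln t_0+O(1/\ln T)$. Since $0\le\sum_{j<t}1/j-\ln t\le0.58$,

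$$
|\pi_t-\ln(t/t_0)|\le1\qquad(1\le t\le T+1).\tag{9}
$$

For large $T$ we have $T\ge e^{13}t_0$. At the output, therefore, $\chi_1=\chi_2=0$ and $\chi_3=1$.

**Recording ($\pi_t\le4$).** In this phase $\lambda$ stays at zero, and drawing $z$ adds $\alpha_t\mu^3\chi_1(\pi_t)\cos\zeta_z$ to $\zeta_z$. Let $\bar\zeta$ be the record at the end of the phase. Then $\bar\zeta_z=0$ for every $z$ outside the validation set.

Call $t\in(t_0,2t_0]$ *good* if the value $z$ drawn at step $t$ is drawn at no other step up to $e^4t_0$. By (9), $\chi_1(\pi_t)=1$ at such a step, and the first gate is closed after step $e^4t_0$. Hence $\bar\zeta_z=c\mu^3/t\in[\delta/2,\delta]$.

A step is good if its value occurs once in the validation set and its index is not redrawn up to step $e^4t_0$. This has probability at least
$$\Big(1-\frac1{2m}\Big)^{m-1}\Big(1-\frac1m\Big)^{e^4t_0}\ge\tfrac12\,4^{-e^4}.$$
Distinct good steps have distinct values, so

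$$
\mathbb E\sum_z\sin^2(\bar\zeta_z/\delta)\gtrsim t_0.\tag{10}
$$

**Encoding ($4<\pi_t\le10$).** Put $\bar\phi=\phi(\bar\zeta/\delta)$. If $\zeta=\bar\zeta$ and $\lambda=u\bar\phi$, then $\nabla_\zeta V=0$, because $\phi$ is orthogonal to its first derivatives. Moreover, $\nabla_\lambda V$ is parallel to $\bar\phi$. So $\zeta$ stays fixed and $\lambda_t=u_t\bar\phi$, with
$$u_t=(1+\alpha_tf(u_{t-1}))u_{t-1}+\alpha_t\mu^3\nu\delta\,\chi_2(\pi_t)\,(1+u_{t-1}^2/\delta^2)^{-3/2}.$$

By (9), this phase lies within $[e^3t_0,e^{11}t_0]$, so its step sizes sum to $O(1)$. Induction gives $0\le u_t\lesssim\mu^3\nu\delta$, which is below $\min\{\delta,c_1r\}$. The gate equals $1$ on $[e^6t_0,e^8t_0]$, where the step sizes sum to at least $c$. At the last step $t_1\asymp t_0$ of the phase, we therefore have
$$u_{t_1}\asymp\mu^3\nu\delta\asymp\mu^6(t_1/T)^a.$$

**Amplification ($\pi_t>10$).** Now $\nabla_\lambda V$ is $\Pi_z\lambda$ times a scalar in $[0,\mu^3]$. Write $u_t=\|\lambda_t\|$. While $u_{t-1}\le c_1r$, step $t$ multiplies each coordinate of $\lambda$ by a factor between $1+\alpha_tf(u_{t-1})$ and $(1+\alpha_tf(u_{t-1}))(1+\alpha_t\mu^3)$. Also $\prod_{t\le T}(1+\alpha_t\mu^3)\lesssim1$.

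By induction and Lemma 4.3, each coordinate of $\lambda_t$ equals the corresponding coordinate of $\bar\phi$ times a positive factor $\asymp\mu^6(t/T)^a$. In particular $u_t\lesssim\mu^6$ stays below $c_1r$, which closes the induction. Consequently,
$$Y_z:=1-e^{-\|\Pi_z\lambda_T\|^2/2}\asymp\mu^{12}\sin^2(\bar\zeta_z/\delta).$$

**The gap.** At the output, the only part of the loss that depends on $z$ is $-\mu^3Y_z$. The numbers $Y_z$ are nonnegative and vanish outside the validation set. Thus the population risk minus the validation risk is
$$\mu^3\Big[\frac1m\sum_{i=1}^mY_{z_i^{\rm val}}-\frac1{2m}\sum_zY_z\Big]\ge\frac{\mu^3}{2m}\sum_zY_z.$$
By (10), its expectation is $\gtrsim\mu^{15}t_0/m\asymp R(2G)/\ln^{30}T$. ∎

### B.5 Proof of Proposition 5.2

**Membership.** Let $E\lambda=(\lambda,0)$. The two training Hessian blocks are $\nabla^2\Phi(v)$ and $\nabla^2\Phi(v)E$. Since $\|\Delta v\|\le\|\Delta\xi\|_+$, they satisfy Definition 3.1.

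The gradient and Hessian of $e^{-\|x\|^2/2}$ have norm at most $1$, and $\nabla^2h$ is block diagonal. For small $r$, this gives
$$|h|\le\frac{G^2}H+Hr^2\le B-r,\qquad\|\nabla h\|\le(1-C_1r)(G+Hr)\le G-r,\qquad\|\nabla^2h\|\le(1-C_1r)H\le H-r.$$

**Expansion.** The points $v_k=\theta_k+E\lambda$ satisfy $v_0=E\lambda$ and $v_{k+1}=v_k-\eta\nabla\Phi(v_k)$. Since $D_k=A_kE$, recursion (3) becomes $E+J_{k+1}=(I-\eta A_k)(E+J_k)$. Therefore

$$
g(\lambda)=E^\top M^\top\nabla h(v_K),\qquad M=(I-\eta A_{K-1})\cdots(I-\eta A_0).\tag{11}
$$

Let $u=\|\lambda\|\le r$ and $\varepsilon=r+(u/r)^s$. Put $\bar q=1+\eta\bar\beta=q'+O(r)$. We have $\|v_k\|\le q^ku\le\rho r$, so (4) applies along the inner loop. It gives $\nabla\Phi(v)=-\bar\beta v+O(\|v\|^2)$, and hence
$$v_k=q'^{\,k}(\lambda,0)+O(u\varepsilon).$$
The Hessian of $P$ is linear in $v$:
$$\nabla^2P(x,y)=\begin{pmatrix}yI&x\\x^\top&-y\end{pmatrix}.$$
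With $N=\nabla^2P(\lambda,0)$, we get $I-\eta A_k=\bar qI+\eta\tau'q'^{\,\iota(k)}N+O(u\varepsilon)$. Multiplying these matrices, and using $\|N\|=u\le\varepsilon$, gives
$$M=\bar q^KI+\eta\tau'q'^{\,K-1}\Big(\sum_{k<K}q'^{\,\iota(k)}\Big)N+O(u\varepsilon).$$
Since $(u/r)^2\le\varepsilon$, we also have
$$-\nabla h(v_K)=(1-C_1r)\big(Hq'^{\,K}\lambda,\ G\big)+O(u\varepsilon).$$

Substitute these into (11). The identity term of $M$ contributes $Hq'^{\,2K}\lambda+O(u\varepsilon)$, and $E^\top N(x,G)=G\lambda$ for every $x$. Thus
$$-g(\lambda)=\gamma(\beta',\tau')\lambda+O(u\varepsilon).$$
Finally, $g$ commutes with all orthogonal maps of $\mathbb R^d$. Hence $-g(\lambda)=f(\|\lambda\|)\lambda$ for a scalar function $f$, where we set $f(0)=\gamma(\beta',\tau')$. The last display is the required estimate on $f$. ∎

### B.6 Proof of Lemma 5.3

The norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal [17]. It therefore suffices to bound derivatives $\partial^j$ along a single unit vector.

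For a unit vector $(x,y)$ with $\|x\|=\cos\vartheta$ and $y=\sin\vartheta$, we have $\partial^3P=3\|x\|^2y-y^3=\sin3\vartheta$. So $\|\nabla^3P\|=1$, and by homogeneity $|\partial^{3-j}P(v)|\le\|v\|^j/j!$ for $0\le j\le3$.

For $v\ne0$, let $U=\|v\|^s$ and $\chi=e^{-U}=\Xi(s\ln\|v\|)$, where $\Xi(t)=\exp(-e^t)$. At $t=s\ln\|v\|$, the first three derivatives of $\Xi$ are
$$-U\chi,\qquad(U^2-U)\chi,\qquad(-U^3+3U^2-U)\chi.$$
Each is at most $6(e^U-1)\chi=6(1-\chi)$ in absolute value.

Along a line, $\ln\|v\|$ is the real part of a complex logarithm, so $|\partial^j\ln\|v\||\le(j-1)!\,\|v\|^{-j}$. The chain rule now gives
$$|\partial^j\chi|\le6s\,j!\,(1-\chi)\|v\|^{-j}\qquad(j=1,2,3).$$
By Leibniz's rule and $s=1/42$,
$$|\partial^3\psi|\le\chi+6s(1-\chi)\sum_{j=1}^3\binom3j=\chi+42s(1-\chi)=1.$$

The same estimates give $|\partial^j(\psi-P)|\le2(1-\chi)\|v\|^{3-j}\le2\|v\|^{3-j+s}$ for $0\le j\le3$. Hence $\psi$ is $C^3$ at the origin as well, and the Hessian comparison holds. Finally, the explicit derivatives of $\Xi$ give $|\partial^2\psi|\le C\|v\|(1+U)^2e^{-U}$ with $C$ absolute. This is bounded because $\|v\|=U^{42}$. ∎

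### B.7 Proofs of Theorems 5.5 and 5.6

Theorem 5.6 follows from Theorem 5.1, Lemma 4.1, Example 5.4 and $\epsilon_{\rm gen}\le\epsilon_{\rm stab}(2G)$.

For Theorem 5.5, the weights in (6) telescope:
$$\gamma\sum_{t\le T}\omega_t=\prod_{t\le T}(1+\alpha_t\gamma)-1.$$
Taking expectations in (6) proves the upper bound for every $\sigma$.

For the lower bound, fix $T$, $m$ and the step sizes, and take Example 5.4 with $d=1$ and $\lambda_0=0$. The first validation set uses only the loss $h$, so its run stays at zero. In the second, one example has loss $h(x,y)-\sigma\sin x$, with $\sigma\le r$. These sets are $\sigma$-twins of a problem in $\mathcal P$.

By (11), the extra term adds $\sigma k_r(\lambda)$ to $-g(\lambda)$, where $k_r$ is continuous and $k_r(0)=(q-\eta C_0\tau r)^K$. By (6), the iterates $u_t=\tilde\lambda_t$ tend to zero with $\sigma$, uniformly over the sampled indices. For small $\sigma$, they satisfy
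$$\frac{u_t}\sigma=\big(1+\alpha_tf(|u_{t-1}|)\big)\frac{u_{t-1}}\sigma+\alpha_tI_tk_r(u_{t-1}).$$
As $\sigma\downarrow0$ with $r$ fixed, $f(|u_{t-1}|)=\gamma+O(r)+o(1)$ and $k_r(u_{t-1})=\rho+O(r)+o(1)$. Unroll this finite recursion and take expectations. Letting first $\sigma\downarrow0$ and then $r\downarrow0$ gives
$$\liminf_{\sigma\downarrow0}\frac{\epsilon_{\rm arg}(\sigma)}\sigma\ge\frac\rho m\sum_{t\le T}\omega_t,$$
which matches the upper bound. ∎

## C Deferred proofs for smoother training losses

**Upper rates in Theorem 5.7.** For UD, take $\gamma^+=\gamma_{\rm UD}$. For IFT, we improve the estimate of $\Delta J_K$ in (5). In this part, all constants are independent of $K$.

View the Hessian blocks $A$ and $D$ as functions of their evaluation point $\xi$. Put $N=A+\beta I$, so that $0\preceq N\preceq2\beta I$, and put $W=I-\eta N/q$. Then
$$J_K=-\eta\sum_{k<K}q^kW^kD.$$
Let a dot denote differentiation along a unit direction in $\xi$.

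A function $\varphi\ge0$ on $\mathbb R$ with $|\varphi''|\le C$ satisfies $\varphi'^2\le2C\varphi$ [18], because $\varphi+t\varphi'+Ct^2/2\ge0$ for every $t$. Applying this to $x^\top Nx$ gives $|x^\top\dot Nx|\le\sqrt{2Q}\,\|x\|\,\|N^{1/2}x\|$. By polarization, for $\|x\|,\|x'\|\le1$,

$$
|x^\top\dot Nx'|\le\sqrt{2Q}\,\big(\|N^{1/2}x\|+\|N^{1/2}x'\|\big).\tag{12}
$$

For an eigenvalue $\nu$ of $N$, the number $t=\eta\nu/q$ lies in $[0,2-2/q]$, so $|1-t|\le1-t/q$. Hence $\|W\|\le1$ and
$$\|N^{1/2}W^j\|\le\max_{0\le\nu\le2\beta}\sqrt\nu\,e^{-j\eta\nu/q^2}=O\big((j+1)^{-1/2}\big).$$
By (12), the derivative of $W^k$ has norm at most
$$\frac\eta q\sum_{j=0}^{k-1}\|W^j\dot NW^{k-1-j}\|=O\Big(\sum_{j=1}^kj^{-1/2}\Big)=O(\sqrt k).$$

Now $\|D\|\le\beta$, $\|\dot D\|\le\sqrt2\tau$ and $\eta\sum_{k<K}q^k\le\rho/\beta$. So $J_K$ is $O(\sqrt K\rho)$-Lipschitz in $\xi$. The point $\xi_K$ is $\rho$-Lipschitz in $\lambda$, and the first inequality of (5) shows that $g$ is $O(\sqrt K\rho^2)$-Lipschitz. Theorem 5.1(i) now applies with $\gamma^+$ a constant multiple of $\sqrt K\rho^2$.

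**Lower rates in Theorem 5.7.** Let $\psi_1(v)=P(v)e^{-\|v\|^2}$ and $\varrho=\min\{1,\|v\|\}$. There is an absolute constant $C_2\ge1$ with $\|\nabla^2\psi_1(v)\|\le C_2\varrho$. Define
$$\Psi(v)=\frac{\|v\|^2}{2K}+\Big(\frac{\|v\|^2}2+e^{-\|v\|^2/2}\Big)-\frac{\psi_1(v)}{C_2\sqrt K}.$$
The term in parentheses has Hessian
$$(1-e^{-\|v\|^2/2})I+e^{-\|v\|^2/2}vv^\top\succeq\tfrac13\varrho^2I.$$
Since $1/K+\varrho^2/3\ge\varrho/\sqrt K$, the function $\Psi$ is convex. Its derivatives of orders $2,\dots,p$ are bounded uniformly in $K$ and $d$.

Thus, for a small constant $b\in(0,\beta]$ independent of $K$ and $d$, the training loss
$$\Phi(v)=-\tfrac\beta2\|v\|^2+b\Psi(v)$$
has $\|\nabla^2\Phi\|\le\beta$ and $\|\nabla^3\Phi\|\le\tau$, and satisfies the higher-order bounds of $\mathcal P_p$. It is invariant under orthogonal maps of $x$, has $\nabla\Phi(0)=0$, and obeys
$$\nabla^2\Phi(v)=-\Big(\beta-\frac bK\Big)I-\frac b{C_2\sqrt K}\nabla^2P(v)+O(\|v\|^2).$$
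This implies (4) with $\beta'=\beta-b/K$ and $\tau'=b/(C_2\sqrt K)$. By Proposition 5.2, $\mathcal P_p$ contains an amplifier of rate $\gamma^-=\gamma(\beta',\tau')$.

Bernoulli's inequality gives
$$\rho\ge q'^{\,K}=\rho\Big(1-\frac{\eta b}{qK}\Big)^K\ge\rho\Big(1-\frac{\eta b}q\Big)\ge\frac\rho q.$$
For UD, $Hq'^{\,2K}\le\gamma^-\le\gamma_{\rm UD}$, so $\gamma^-=\Theta(\rho^2)$. For IFT,
$$\gamma^-=Hq'^{\,2K}+G\tau'\eta Kq'^{\,2K-1}=\Theta(\sqrt K\rho^2).$$
Parts (ii) and (iii) of Theorem 5.1 complete the proof. ∎

**Proof of Corollary 5.8.** Take $c=K^{-1/4}\rho^{-2}$. As $K\to\infty$, we have $a_1=c\gamma_{\rm UD}\to0$, while $a_2=c\gamma^-\to\infty$ for IFT. Fix $K$ so large that
$$\frac{(1+\varepsilon)a_1}{1+a_1}\le\varepsilon,\qquad\frac{(1+\varepsilon)a_2}{1+a_2}\ge1.$$
The upper bound of Theorem 5.6 for UD and the lower bound of Theorem 5.7 for IFT give the two claims. ∎
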